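# A FREE SMOOTHING PARAMETER FOR PHASE RETRIEVAL OF FLAT SIGNALS: BENIGN LANDSCAPES BEYOND GAUSSIAN DESIGNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Smoothing methods for phase retrieval fit $\sqrt{|\mathbf a_k^H\mathbf z|^2+\mu^2}$ to the measured amplitudes and lower $\mu$ by a schedule. This paper asks what happens when $\mu$ is instead minimized over, as one more unknown. For a wide class of designs, this single scalar removes the spurious local minima. The design is built from independent copies of a centered variable $d$ of non-constant modulus, with $\mathbb Ed^2=0$ in the complex case. It consists of $O(n)$ independent rows with finite fourth moments, or of $O(\log n)$ sub-Gaussian diffraction masks. The signal satisfies $\|\mathbf x\|_\infty\le\tau\|\mathbf x\|_2$ for a small constant $\tau$, or is arbitrary if $d$ is Gaussian. With probability tending to one, and for all such signals at once, every local minimizer equals $\mathbf x$ up to a global phase and an error proportional to the noise. Without noise, a full-gradient method converges from almost every starting point. Local minimizers also recover the direction of $\mathbf x$ approximately under an unknown detector response of linear growth that is positively correlated with the intensity. In contrast, for some of these designs every small fixed $\mu$ leaves $n$ spurious minima.

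*Index Terms:* Phase retrieval, Smoothing function, Optimization landscape.

## 1. INTRODUCTION

Phase retrieval asks for a signal given the moduli of linear measurements. The Stochastic Smoothing Phase Retrieval (SSPR) algorithm of Pinilla, Bacca, Tourneret and Arguello [1] replaces the modulus in the amplitude least-squares cost by $\sqrt{|\cdot|^2+\mu^2}$. It starts from a spectral estimate and shrinks $\mu$ whenever a gradient test is passed. Its authors leave a better rule for $\mu$ as future work. A special feature of their cost is that the model is smoothed but the data are not. Hence $\mu$ competes with the signal estimate to explain the data, and it makes sense to optimize over both.

Costs without spurious local minima are known for Gaussian designs [2, 3]. The closest results for other designs replace the unknown vector by an $n\times r$ matrix. McRae [4] treats the amplitude cost for sub-Gaussian rows, with $r$ a sufficiently large constant. Cai, Jin, Wu and Xia [5] treat the intensity cost for a fixed signal and $O(\log n)$ bounded masks with $\mathbb E|d|^4=2$, using $r=O(\log^5n)$. This number of masks is necessary for erasure masks, even for flat signals [6].

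This paper shows that one additional real variable is enough, and that the smoothing parameter of [1] is such a variable. The guarantee needs only four moments for independent rows, allows any mask kurtosis above one, and is uniform over signals. It extends to unknown detector responses, for which estimators have been studied under Gaussian designs [7]. In exchange, the signal must be flat when the design is not Gaussian. The noise bound is also a worst-case one, whereas [4] gives statistical rates.

Related devices have appeared elsewhere. Smoothing parameters are treated as unknowns in Newton methods for complementarity problems [8]. A squared background variable is estimated jointly with the object in ptychography, with convergence to stationary points [9]. One added neuron can remove the bad minima of a classifier [10].

## 2. PROBLEM STATEMENT

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$. Gradients and Hessians refer to $\mathbb K^n$ as a real Euclidean space with norm $\|\cdot\|$. As in [1],
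$$d_r(\mathbf z,\mathbf x)=\min_{\omega\in\mathbb K,\,|\omega|=1}\|\omega\mathbf z-\mathbf x\|.$$
The matrix $\mathbf A$ has rows $\mathbf a_1^H,\dots,\mathbf a_m^H$, and $\langle f\rangle=\frac1m\sum_kf_k$. The letter $G$ denotes a standard Gaussian in $\mathbb K$, with $\mathbb E|G|^2=1$.

Fix a random variable $d\in\mathbb K$ such that
$$\mathbb Ed=0,\qquad \mathbb E|d|^2=1,\qquad 1<\mathbb E|d|^4<\infty,\qquad \mathbb Ed^2=0\ \text{ if }\mathbb K=\mathbb C.$$
The lower bound on $\mathbb E|d|^4$ says only that $|d|$ is not constant. Two designs are considered, each with a fixed oversampling factor $\beta$.

- **Model I (independent rows).** The entries of $\mathbf A$ are independent copies of $d$, and $m=\lceil\beta n\rceil$.
- **Model II (coded diffraction).** The variable $d$ is sub-Gaussian, and $\mathbf A$ stacks $L\ge\beta\log n$ blocks $\boldsymbol\Omega\,\mathrm{diag}(d_{l1},\dots,d_{ln})$ with independent copies $d_{li}$. The matrix $\boldsymbol\Omega=(\omega_{ki})\in\mathbb K^{n\times n}$ has unimodular entries and $\boldsymbol\Omega^H\boldsymbol\Omega=n\mathbf I$. Discrete Fourier matrices are examples.

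A nonzero signal is *$\tau$-flat* if $\|\mathbf x\|_\infty\le\tau\|\mathbf x\|$. "With high probability" means with probability tending to one as $n\to\infty$.

Given data $q_k\ge0$, the problem studied here is
$$\min_{\mathbf z\in\mathbb K^n,\ \mu\ge0}\ g_1(\mathbf z,\mu)=\langle(\varphi-q)^2\rangle,\qquad \varphi_k=\sqrt{|u_k|^2+\mu^2},\quad u_k=\mathbf a_k^H\mathbf z.\tag{1}$$
Throughout, a fraction whose numerator contains a zero data value is read as zero.

## 3. FREE SMOOTHING PHASE RETRIEVAL ALGORITHM

The minimization over $\mu$ is a scalar convex problem in $\mu^2$.

**Lemma 3.1.** *For each $\mathbf z$, the function $g_1(\mathbf z,\cdot)$ has a unique local minimizer $\mu(\mathbf z)\ge0$, which is global. At this value,*
$$\langle q/\varphi\rangle\le1,\quad\text{with equality if }\mu(\mathbf z)>0.\tag{2}$$
*Moreover, $\mu(\mathbf z)\le\langle q\rangle$, and $g_1(\cdot,\mu(\mathbf z))$ is smooth near $\mathbf z$.*

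*Proof.* The derivative with respect to $\mu^2$ is $1-\langle q/\varphi\rangle$. It tends to one at infinity and is strictly increasing unless $\mathbf q=0$. This gives uniqueness and (2). The bound on $\mu(\mathbf z)$ follows from $\varphi_k\ge\mu$. By (2), $\varphi_k>0$ whenever $q_k>0$, and the terms with $q_k=0$ are quadratic. □

Define $g_2(\mathbf z)=g_1(\mathbf z,\mu(\mathbf z))$ and
$$\mathbf p(\mathbf z)=\nabla_{\mathbf z}g_1(\mathbf z,\mu)\big|_{\mu=\mu(\mathbf z)}=\frac2m\sum_{k=1}^m\Big(1-\frac{q_k}{\varphi_k}\Big)u_k\mathbf a_k.$$

**Algorithm 1** Free smoothing phase retrieval

1. **Input:** data $\{(\mathbf a_k,q_k)\}_{k=1}^m$ and any point $\mathbf z_0$.
2. **for** $t=0,1,\dots$ **do**
3. &emsp;Find $\mu(\mathbf z_t)$, the smallest $\mu\ge0$ with $\langle q/\varphi\rangle\le1$.
4. &emsp;Set $\mathbf z_{t+1}=\mathbf z_t-\frac14\mathbf p(\mathbf z_t)$.
5. **end for**

### 3.1. Why No Initialization Is Needed

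In the next lemma, $G$ plays the role of a clean measurement and $Q$ that of the recorded amplitude. The variable $Y$ is the contribution of the part of $\mathbf z$ orthogonal to the signal.

**Lemma 3.2.** *Let $Q\ge0$ satisfy $0<\mathbb EQ^2<\infty$, and let $(\omega G,Q)$ have the same law for all unimodular $\omega\in\mathbb K$. Let $Y$ be square integrable, independent of $(G,Q)$, and of non-constant modulus. For $\rho,\mu\ge0$, put $U=\rho G+Y$ and $\Phi=\sqrt{|U|^2+\mu^2}$. If $\mathbb E[Q/\Phi]<\infty$, then*
$$\mathbb E\Big[\frac{Q\,\mathrm{Re}(\bar UY)}{\Phi}\Big]<\mathbb E|Y|^2\;\mathbb E\Big[\frac Q\Phi\Big].\tag{3}$$

*Proof.* See Appendix A. □

Stationarity in $\mathbf z$ makes the left side of (3) equal to $\mathbb E|Y|^2$. Optimality in $\mu$ makes the right side at most $\mathbb E|Y|^2$. So it always pays to trade an irrelevant component of $\mathbf z$ for more smoothing, whatever its distribution.

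### 3.2. Landscape and Convergence Conditions

In the three theorems below, the design follows Model I or II. If $d$ is Gaussian, the flatness assumption can be dropped.

**Theorem 3.3.** *(Landscape): There are $\beta_0,\tau>0$ and $C\ge1$, depending only on the law of $d$, such that the following holds with high probability when $\beta\ge\beta_0$. Let $\mathbf x$ be any $\tau$-flat signal and $\mathbf q\ge0$ any data with*
$$\delta:=\big\|\mathbf q-|\mathbf A\mathbf x|\big\|/\sqrt m\le\|\mathbf x\|.$$
*Then every $\mathbf z$, with $\mu=\mu(\mathbf z)$, satisfies at least one of:*

*(a) $d_r(\mathbf z,\mathbf x)+\mu^2/\|\mathbf x\|\le C\,(\delta+\|\mathbf p(\mathbf z)\|)$;*

*(b) $\|\mathbf z\|\le\|\mathbf x\|/10$, $\mu\ge\|\mathbf x\|/2$, and $\nabla^2_{\mathbf z}g_1(\mathbf z,\mu)$ has an eigenvalue at most $-1/2$.*

*In particular, every local minimizer of (1) satisfies $d_r(\mathbf z,\mathbf x)\le C\delta$. If $\delta=0$, the only local minimizers are $(\omega\mathbf x,0)$ with $|\omega|=1$.*

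*Proof.* See Appendices B and C. □

Next, let the data come from a detector unknown to the algorithm:
$$q_k=\psi(|\mathbf a_k^H\mathbf x|,\xi_k).\tag{4}$$
The $\xi_k$ are independent copies of a square-integrable real variable $\xi$, independent of $\mathbf A$. The Borel function $\psi$ satisfies $0\le\psi(s,\xi)\le K_0(1+s+|\xi|)$ for a constant $K_0$. It is almost surely continuous at $(|G|,\xi)$, where $G$ and $\xi$ are independent.

**Theorem 3.4.** *(Unknown response): Suppose that $Q=\psi(|G|,\xi)$ satisfies $\mathbb E[Q|G|^2]>\mathbb EQ$. For each $\epsilon>0$ there are $\beta_0,\tau>0$, depending on $\epsilon$, $\psi$ and the laws of $d$ and $\xi$, such that the following holds with high probability when $\beta\ge\beta_0$. For every $\tau$-flat unit vector $\mathbf x$, every local minimizer of (1) with data (4) satisfies*
$$\mathbf z\ne0\qquad\text{and}\qquad d_r(\mathbf z/\|\mathbf z\|,\mathbf x)\le\epsilon.$$

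*Proof.* See Appendices B and C. □

This covers saturation, one-bit thresholding, and $\psi=\sqrt{(s^2+\xi)_+}$ with Gaussian noise of any fixed variance.

**Theorem 3.5.** *(Global convergence): On the event of Theorem 3.3, let $\mathbf x$ be $\tau$-flat and $\delta=0$. For Lebesgue-almost every $\mathbf z_0$ there is a finite $t_0$ such that Algorithm 1 satisfies*
$$d_r^2(\mathbf z_t,\mathbf x)\le C^2(1-\upsilon)^{t-t_0}\|\mathbf x\|^2\quad\text{for }t\ge t_0,\qquad \upsilon=\frac1{12C^2}.$$

*Proof.* See Appendix D. □

## 4. COMPARISON WITH A FIXED SMOOTHING PARAMETER

The extra variable is responsible for these results. Let $|d|^2$ be uniform on $\{1/2,3/2\}$. Let the phase of $d$ be independent of $|d|$ and uniform on $\{\pm1\}$ in the real case, or on $\{\pm1,\pm\mathrm i\}$ in the complex case. This law satisfies the assumptions of both models. Put $\gamma=\mathbb E|G|\,\mathbb E|d|$.

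**Proposition 4.1.** *For this law there are $\mu_0,\tau,\beta_0>0$ such that the following holds with high probability in either model when $\beta\ge\beta_0$. Let $\mathbf x$ be any $\tau$-flat unit vector and $\mathbf q=|\mathbf A\mathbf x|$. For every $\mu\in[0,\mu_0]$ and every coordinate vector $\mathbf e_i$, the function $g_1(\cdot,\mu)$ has a local minimizer $\mathbf z$ with $d_r(\mathbf z,\gamma\mathbf e_i)<1/10$.*

*Proof.* See Appendix E. □

These $n$ minimizers are nearly orthogonal to $\mathbf x$ and persist however large $\beta$ is. By Theorem 3.3, none of them is a local minimizer once $\mu$ is free.

## 5. CONCLUSION

Minimizing over the smoothing parameter replaces its schedule by the scalar condition (2). Under the assumptions of Section 2, it also removes the spurious minima for flat signals.

Several points remain open. The constants come from compactness and are not explicit. No bound on $t_0$ is given, and Algorithm 1 uses full gradients, so a version with one equation per iteration remains to be analyzed. Designs of constant modulus are not covered: for them $g_1(s\mathbf e_i,\mu)$ depends only on $|s|^2+\mu^2$, and (3) can be an equality.

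## A. PROOF OF LEMMA 3.2

Put $\Phi_\pm=\sqrt{|\rho G\pm Y|^2+\mu^2}$, $S=\Phi_++\Phi_-$ and $\Delta=\Phi_+-\Phi_-$. Then $\kappa:=\rho\,\mathrm{Re}(\bar GY)=S\Delta/4$.

The symmetry $G\mapsto-G$ exchanges $\Phi_+$ and $\Phi_-$, so both are almost surely positive on $\{Q>0\}$. It also shows that the left side of (3) is the expectation of $Q$ times
$$\frac12\Big(\frac{|Y|^2+\kappa}{\Phi_+}+\frac{|Y|^2-\kappa}{\Phi_-}\Big)=\frac S2\cdot\frac{4|Y|^2-\Delta^2}{S^2-\Delta^2}\le\frac{2|Y|^2}S.$$
The last step uses $2|Y|\le S$. It is a form of the Dunkl–Williams inequality [11].

Let $\chi(y)=\mathbb E[2Q/S]$, with $Y$ replaced by the constant $y$. By rotation invariance, $\chi$ depends only on $|y|$. It is non-increasing in $|y|$ because $S$ is convex and even in $y$. Chebyshev's association inequality and the bound $2/S\le\frac12(\Phi_+^{-1}+\Phi_-^{-1})$ give
$$\mathbb E\big[|Y|^2\chi(Y)\big]\le\mathbb E|Y|^2\,\mathbb E\chi(Y)\le\mathbb E|Y|^2\,\mathbb E[Q/\Phi].$$

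If $\rho>0$, then $\Phi_+\ne\Phi_-$ almost surely on $\{Q>0,Y\ne0\}$, so the second inequality is strict. If $\rho=0$, then $\chi(y)=\mathbb EQ/\sqrt{|y|^2+\mu^2}$ is strictly decreasing in $|y|$. Since $|Y|$ is not constant, the first inequality is then strict. □

## B. REGULARITY OF THE TWO DESIGNS

Let $W_2$ be the quadratic Wasserstein distance. Convergence in $W_2$ is equivalent to weak convergence together with convergence of second moments. A subsequence argument therefore gives the following reduction.

**(R)** Let $\mathcal P$ be a family of laws on a Euclidean space with uniformly integrable second moments, and let $\epsilon>0$. There are $\eta>0$ and finitely many smooth, compactly supported, $[0,1]$-valued test functions with this property. If a law agrees with some $P\in\mathcal P$ to within $\eta$ on these functions and on the second moment, then it is within $\epsilon$ of $P$ in $W_2$.

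Consider sums $c_0G'+\sum_{i\ge1}c_id_i$ of a standard Gaussian and finitely many copies of $d$, all independent, with $\sum_{i\ge0}|c_i|^2=1$. Let $\mathcal R$ be the weak closure of the finite mixtures of their laws.

Expansion shows that each sum has fourth moment at least $\min(\mathbb E|d|^4,2)>1$. The fourth powers are uniformly integrable. To see this, write $d=d'+d''$ with both parts centered, $d'$ bounded and $\mathbb E|d''|^4$ arbitrarily small. The sums $\sum c_id_i'$ are uniformly sub-Gaussian, and $\mathbb E|\sum c_id_i''|^4\le3\mathbb E|d''|^4$. Hence $\mathcal R$ is $W_2$-compact, and each of its laws has unit second moment and non-constant modulus.

In what follows, take $\xi=0$ when no detector noise is involved.

**Definition B.1.** A design is *$\epsilon$-regular* at a unit vector $\mathbf x$ if the following holds for every unit $\mathbf v\perp\mathbf x$. The empirical law of $(\mathbf a_k^H\mathbf x,\mathbf a_k^H\mathbf v,\xi_k)$ is within $\epsilon$ in $W_2$ of the law of an independent triple $(G,R,\xi)$, where the law of $R$ lies in $\mathcal R$.

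**Lemma B.2.** *For each $\epsilon>0$ there are $\beta_0,\tau>0$ such that, for $\beta\ge\beta_0$ and with high probability, the design is $\epsilon$-regular at every $\tau$-flat unit vector. For Gaussian $d$, this holds at every unit vector.*

Two lemmas prepare the proof. The first is a variant of the classical blowing-up lemma.

**Lemma B.3.** *Let $d$ be sub-Gaussian and $\theta>0$. There is $c>0$ such that the following holds for every $N$ and every continuous $f:\mathbb K^N\to[0,1]$. If $\mathbf d$ consists of $N$ independent copies of $d$, then with probability at least $1-2e^{-cN}$ some $\mathbf d'$ satisfies*
$$\|\mathbf d'-\mathbf d\|^2\le\theta N\qquad\text{and}\qquad f(\mathbf d')\le\mathbb Ef+4e^{-cN}.$$

*Proof.* Choose $B$ with $\mathbb E|d|^21_{|d|>B}\le\theta/16$, and let $\mathcal T=\{\sum_i|d_i|^21_{|d_i|>B}\le\theta N/8\}$. By Bernstein's inequality, $\mathbb P(\mathcal T^c)\le e^{-cN}$ for small $c$. Put $\zeta=\theta/(8B^2)$ and require also $c\le\zeta^2/4$.

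We may assume $4e^{-cN}<1$. By Markov's inequality, $\mathcal S=\mathcal T\cap\{f\le\mathbb Ef+4e^{-cN}\}$ has probability at least $e^{-cN}$. For a product measure and the Hamming distance, [12] gives
$$\mathbb P(\mathcal S)\,\mathbb P\big(\mathrm{dist}_H(\mathbf d,\mathcal S)\ge\zeta N\big)\le e^{-\zeta^2N/2}.$$
So with probability at least $1-2e^{-cN}$, the vector $\mathbf d$ lies in $\mathcal T$ and differs from some $\mathbf d'\in\mathcal S$ in fewer than $\zeta N$ places. Then $\|\mathbf d-\mathbf d'\|^2\le4(B^2\zeta N+\theta N/8)=\theta N$. □

For a pair $\mathbf y=(\mathbf x,\mathbf v)$ with $\|\mathbf x\|,\|\mathbf v\|\le1$, let $\hat P_{\mathbf y}$ be the empirical law of $(\mathbf a_k^H\mathbf x,\mathbf a_k^H\mathbf v,\xi_k)$. Put $P_{\mathbf y}=\mathbb E\hat P_{\mathbf y}$.

**Lemma B.4.** *For each $\epsilon>0$ and all sufficiently large $\beta$, we have $\sup_{\mathbf y}W_2(\hat P_{\mathbf y},P_{\mathbf y})\le\epsilon$ with high probability.*

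*Proof.* The laws $P_{\mathbf y}$ have uniformly integrable second moments, so (R) applies.

*Second moments.* In Model I, the Bai–Yin theorem [13] states that the extreme eigenvalues of $\mathbf A^H\mathbf A/m$ tend to $(1\pm\beta^{-1/2})^2$, given finite fourth moments. In Model II, this matrix is diagonal with entries $\frac1L\sum_l|d_{li}|^2$, and Bernstein's inequality and a union bound apply. In both cases, $\|\mathbf A^H\mathbf A/m-\mathbf I\|$ is as small as desired for large $\beta$. Also $\langle\xi^2\rangle\to\mathbb E\xi^2$.

On this event, $\hat P_{\mathbf y}F$ is Lipschitz in $\mathbf y$ for each test function $F$, with a constant independent of $n$. The same is true of $P_{\mathbf y}F$.

*Model I.* Hoeffding's inequality on a net of $e^{O(n)}$ pairs finishes the proof.

*Model II.* The same net argument, conditionally on $\mathbf A$, allows us to average $F$ over $\xi$. So let $F:\mathbb K^2\to[0,1]$ have bounded derivatives of order up to three. It suffices to bound $\hat P_{\mathbf y}F-P_{\mathbf y}F$ from above, since the bound also applies to $1-F$.

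Write $y_i=(x_i,v_i)$, so that $\sum|y_i|^2\le2$. Round all real coordinates toward zero to multiples of $1/n$, at a cost $O(n^{-1/2})$. Fix an integer $K$. Append zero pairs $y_i$, with their own mask entries, until there are $K2^J<2n$ pairs. Sort them by decreasing norm. Let $I_0$ hold the first $K$ indices and $I_s$ the next $K2^{s-1}$, for $1\le s\le J$. Then
$$\sum_{i\notin I_0}|y_i|^3\le\frac3{\sqrt K},\qquad\sum_s|I_s|\max_{i\in I_s}|y_i|^2\le2K+4.\tag{5}$$
The second bound holds because the maximum on $I_s$ is at most the mean on $I_{s-1}$.

Let $\Gamma_s=\sum_{i\in I_{>s}}G_iy_i$, with independent standard Gaussians $G_i$. As a function of the mask entries on $I_{\le s}$, define
$$V_s(\mathbf d)=\frac1m\sum_{l,k}\mathbb E_\Gamma F\Big(\sum_{i\in I_{\le s}}\omega_{ki}d_{li}y_i+\Gamma_s\Big).$$
Thus $V_J(\mathbf d)=\hat P_{\mathbf y}F$. The variables $\omega_{ki}d$ and $G$ have the same mean and real covariance. Lindeberg's replacement therefore gives two estimates, with $C_F$ depending only on $F$ and $d$:

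- For $s\ge1$, averaging $V_s$ over the entries on $I_s$ gives $V_{s-1}$ up to $C_F\sum_{I_s}|y_i|^3$, whatever the earlier entries are.
- $|\mathbb EV_0-P_{\mathbf y}F|\le3C_F/\sqrt K$.

Let $M_s$ be the minimum of $V_s(\mathbf d')$ subject to $\|\mathbf d'_{I_r}-\mathbf d_{I_r}\|^2\le\theta L|I_r|$ for all $r\le s$. Condition on the entries on $I_{<s}$, freeze a minimizer for $M_{s-1}$, and apply Lemma B.3 to the entries on $I_s$. Except with probability $2e^{-cL|I_s|}$,
$$M_s\le M_{s-1}+C_F\sum_{i\in I_s}|y_i|^3+4e^{-cL|I_s|}.\tag{6}$$
For $s=0$, the corresponding statement is $M_0\le\mathbb EV_0+4e^{-cLK}$.

The event at stage $s$ depends on $\mathbf y$ only through the positions and values of its first $K2^s$ pairs and its $2\times2$ Gram matrix. Indeed, these determine the laws of $\Gamma_s$ and $\Gamma_{s-1}$. For large $n$ there are at most $n^{20|I_s|}$ possibilities. If $cL\ge21\log n$, a union bound shows that all stages succeed for all $\mathbf y$ with high probability. Summing (6) gives
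$$M_J\le P_{\mathbf y}F+6C_F/\sqrt K+o(1).$$

Finally, let $\mathbf d'$ attain $M_J$. Parseval's identity and (5) give
$$\hat P_{\mathbf y}F-M_J\le\mathrm{Lip}(F)\Big(\frac1L\sum_{l,i}|y_i|^2|d_{li}-d'_{li}|^2\Big)^{1/2}\le\mathrm{Lip}(F)\sqrt{\theta(2K+4)}.$$
Choose $K$ large, then $\theta$ small, then $\beta$ large. □

*Proof of Lemma B.2.* By Lemma B.4, it suffices to approximate $P_{\mathbf y}$ for orthonormal $\mathbf x,\mathbf v$. For Gaussian $d$, this law already has the required form.

Otherwise, consider one row $(\omega_id_i)_i$ with $|\omega_i|=1$, and let $I=\{i:|v_i|>\sqrt\tau\}$. Then $|I|\le1/\tau$, so $\|\mathbf x_I\|\le\sqrt\tau$. Replacing the entries outside $I$ by Gaussians changes the mean of a test function by $O(\sqrt\tau)$. So does deleting the terms indexed by $I$ from $\mathbf a^H\mathbf x$.

The resulting Gaussian parts have variances $1-\|\mathbf x_I\|^2$ and $\|\mathbf v_{I^c}\|^2$. Their covariance has modulus $|\mathbf x_I^H\mathbf v_I|\le\sqrt\tau$. Hence, uniformly as $\tau\to0$, the pair is approximated on test functions by
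$$\Big(G,\ \sum_{i\in I}v_i\omega_id_i+\|\mathbf v_{I^c}\|G'\Big),$$
with $G$ independent of the second component. Averaging over rows preserves this product form, and (R) completes the proof. □

## C. PROOF OF THEOREMS 3.3 AND 3.4

By homogeneity, take $\|\mathbf x\|=1$. By Lemma B.2, it suffices to prove the conclusions for designs that are $1/j$-regular at $\mathbf x$, for one sufficiently large $j\ge100$. Such designs satisfy
$$0.99\|\mathbf z\|\le\|\mathbf A\mathbf z\|/\sqrt m\le1.01\|\mathbf z\|.\tag{7}$$
Since $\frac12\mathrm{Re}\,\mathbf p^H\mathbf z\ge\langle|u|^2\rangle-\langle q|u|\rangle$, it follows that
$$\|\mathbf z\|\le\|\mathbf p(\mathbf z)\|+2\langle q^2\rangle^{1/2}.\tag{8}$$

**Step 1: limits of nearly stationary points.** Write $b_k=\mathbf a_k^H\mathbf x$ and $Q=\psi(|G|,\xi)$, and assume $\mathbb EQ>0$. Consider a sequence of $1/j$-regular instances, of arbitrary sizes, with
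$$\big\langle(q-\psi(|b|,\xi))^2\big\rangle\to0,\qquad\|\mathbf p(\mathbf z)\|\to0.$$
After a global phase change, $\mathbf z=\rho_j\mathbf x+\sigma_j\mathbf v$ with $\rho_j,\sigma_j\ge0$ and a unit vector $\mathbf v\perp\mathbf x$. Put $r_k=\mathbf a_k^H\mathbf v$ and $\mu_j=\mu(\mathbf z)$. Subsequences are taken freely below.

By (8) and Lemma 3.1, we may assume $(\rho_j,\sigma_j,\mu_j)\to(\rho,\sigma,\mu)$. By compactness of $\mathcal R$, the empirical laws converge in $W_2$ to the law of an independent triple $(G,R,\xi)$. Couple a uniformly random index from each instance with this triple. Then averages $\langle\cdot\rangle$ become expectations, and $(b,r,q)\to(G,R,Q)$ almost surely and in $L^2$. For $q$, this uses the continuity and linear growth of $\psi$.

Put $U=\rho G+\sigma R$ and $\Phi=\sqrt{|U|^2+\mu^2}$. By (2) and Fatou's lemma,
$$\mathbb E[Q/\Phi]\le1,\quad\text{with equality if }\mu>0.\tag{9}$$
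The equality holds because $q/\varphi\le q/\mu_j$ is then uniformly integrable. In particular, $\Phi>0$ almost surely on $\{Q>0\}$.

Now
$$\tfrac12\mathrm{Re}\,\mathbf p^H\mathbf v=\langle\mathrm{Re}(\bar ur)\rangle-\langle q\,\mathrm{Re}(\bar ur)/\varphi\rangle.$$
The last integrand converges almost surely. It is bounded in modulus by $q|r|$, which converges in $L^1$. Therefore $\sigma=\mathbb E[Q\,\mathrm{Re}(\bar UR)/\Phi]$. If $\sigma>0$, then Lemma 3.2 with $Y=\sigma R$ and (9) give $\sigma^2<\sigma^2$. Hence $\sigma=0$.

The same passage to the limit in the direction $\mathbf x$ gives
$$\rho=\rho\,\mathbb E[Q|G|^2/\Phi].\tag{10}$$

If $\rho=0$, then (9) forces $\mu=\mathbb EQ$. The second derivative of $g_1(\cdot,\mu_j)$ along $\mathbf x$ is
$$H_j=2\langle|b|^2\rangle-2\Big\langle q\,\frac{|b|^2\varphi^2-(\mathrm{Re}\,\bar ub)^2}{\varphi^3}\Big\rangle.$$
The last integrand is nonnegative, so Fatou's lemma yields
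$$\limsup_jH_j\le2\big(1-\mathbb E[Q|G|^2]/\mathbb EQ\big)\qquad\text{if }\rho=0.\tag{11}$$

**Step 2: proof of Theorem 3.4.** If no $j$ works, there is a sequence of local minimizers violating the conclusion. By Lemma 3.1, each has $\mu=\mu(\mathbf z)$, $\mathbf p(\mathbf z)=0$ and $H_j\ge0$. Step 1 gives $\sigma=0$, and (11) excludes $\rho=0$. Thus $\mathbf z\ne0$ eventually and $d_r(\mathbf z/\|\mathbf z\|,\mathbf x)\to0$, a contradiction. □

**Step 3: counterexamples to Theorem 3.3 approach the signal.** Suppose that the alternative fails with $C=j$ on a $1/j$-regular instance, for every $j$. Then (b) fails and
$$\lambda_j:=d_r(\mathbf z,\mathbf x)+\mu_j^2>j\,(\delta+\|\mathbf p(\mathbf z)\|).\tag{12}$$
Since $\langle q^2\rangle^{1/2}\le3$, inequality (8) gives $\lambda_j\le\lambda_j/j+16$. So $\lambda_j$ is bounded, and $\delta$ and $\|\mathbf p\|$ tend to zero. Step 1 applies with $Q=|G|$.

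In both fields, $\mathbb E|G|>1/2$ and $\mathbb E|G|^3\ge\frac32\mathbb E|G|$. If $\rho=0$, then (11) shows that (b) holds for large $j$. Hence $\rho>0$, and (10) reads $\mathbb E[|G|^3/\Phi]=1$.

If $\mu>0$, then $|G|/\Phi$ is strictly increasing in $|G|$ and has mean one by (9). Chebyshev's inequality would give $\mathbb E[|G|^3/\Phi]>1$. Therefore $\mu=0$, then $\rho=1$, and so $\lambda_j\to0$.

**Step 4: rescaling at the signal.** Put
$$h=u-b,\qquad e=q-|b|,\qquad D=\varphi-|b|,\qquad E=\frac{\mathrm{Re}(\bar uh)+\mu_j^2}{\varphi},$$
with $E=0$ where $\varphi=0$. By (2), $\mu_j^2\langle1-q/\varphi\rangle=0$. With (12), this gives
$$\langle(D-e)E\rangle=\tfrac12\mathrm{Re}\,\mathbf p^H(\mathbf z-\mathbf x)=o(\lambda_j^2).\tag{13}$$

Pointwise,
$$-|h|\le D\le E\le2D+3|h|.$$
The first inequality follows from $\varphi\ge|u|$, and the second from $E=\varphi-\mathrm{Re}(\bar ub)/\varphi$. The third follows from $\mu_j^2/\varphi\le2(\varphi-|u|)\le2(D+|h|)$. Where $\varphi=0$, all three hold because $D=-|h|$.

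If $E\ge0$, then $(D-e)E\ge E^2/2-(\frac32|h|+|e|)E$. If $E<0$, then $(D-e)E\ge-|e||h|$. In both cases,
$$(D-e)E\ge-3(|h|^2+e^2).\tag{14}$$

Let $(\rho_j-1,\sigma_j,\mu_j^2)/\lambda_j\to(\alpha,\alpha',s)$, so that $\sqrt{\alpha^2+\alpha'^2}+s=1$. Then $h/\lambda_j\to\alpha G+\alpha'R$ and $e/\lambda_j\to0$, in $L^2$ and almost surely. Define
$$X=\alpha|G|+\alpha'\,\frac{\mathrm{Re}(\bar GR)}{|G|},\qquad N=\frac s{2|G|}.$$
Since $G\ne0$ almost surely, $D/\lambda_j\to X+N$ and $E/\lambda_j\to X+2N$ almost surely. After division by $\lambda_j^2$, the lower bound in (14) converges in $L^1$. Fatou's lemma therefore applies to (13) and gives
$$0\ge\mathbb E[(X+N)(X+2N)].$$

The integrand is at least $N^2-\frac54X^2$, and $\mathbb E|G|^{-2}=\infty$ in both fields. So $s=0$, and then $\mathbb EX^2=0$. But the phase of $G$ is uniform and independent of $(|G|,R)$, which gives $\mathbb EX^2\ge\alpha^2+\alpha'^2/2\ge1/2$. This contradiction proves the alternative.

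At a local minimizer, $\mathbf p(\mathbf z)=0$ and (b) is impossible. This gives the remaining assertions. □

## D. PROOF OF THEOREM 3.5

Take $\|\mathbf x\|=1$ and write $\Psi(\mathbf z)=\mathbf z-\mathbf p(\mathbf z)/4$. For fixed $\mu$, the cost is $\|\mathbf A\mathbf z\|^2/m$ plus a concave function. By (7),
$$g_2(\mathbf z')\le g_1(\mathbf z',\mu(\mathbf z))\le g_2(\mathbf z)+\mathrm{Re}\,\mathbf p(\mathbf z)^H(\mathbf z'-\mathbf z)+\tfrac32\|\mathbf z'-\mathbf z\|^2.$$
Taking $\mathbf z'=\Psi(\mathbf z)$ gives the first bound below. Adding the inequality to its copy with $\mathbf z$ and $\mathbf z'$ exchanged gives the second:
$$g_2(\Psi(\mathbf z))\le g_2(\mathbf z)-\tfrac18\|\mathbf p(\mathbf z)\|^2,\qquad\|\Psi(\mathbf z)-\Psi(\mathbf z')\|\ge\tfrac14\|\mathbf z-\mathbf z'\|.\tag{15}$$

At a point satisfying (a), we have $g_2\le g_1(\cdot,0)\le\frac32d_r^2\le\frac32C^2\|\mathbf p\|^2$. So the step multiplies $g_2$ by at most $1-\upsilon$. At such a point, (15) also gives $d_r^2\le8C^2g_2$.

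At a point satisfying (b), the bound $|\varphi-\mu|\le|u|$ and regularity give
$$\sqrt{g_2}\ge\sqrt{\mathrm{Var}|G|}-0.01-0.101>1/3,$$
since $\mathrm{Var}|G|\ge1-\pi/4$. The theorem therefore holds as soon as $g_2(\mathbf z_{t_0})\le1/9$ for some $t_0$.

Suppose this never happens. Then only finitely many iterates satisfy (a). The orbit eventually stays in the set $\mathcal B$ defined by (b), which is compact because $\mu(\cdot)$ is continuous. Near $\mathcal B$, the implicit function theorem applied to (2) makes $\mu(\cdot)$ analytic. There $g_2$ is analytic, $\nabla g_2=\mathbf p$, and $\nabla^2g_2\preceq\nabla^2_{\mathbf z}g_1$.

A bounded gradient sequence with the decrease in (15) converges if the cost is analytic near its cluster points [14]. So the orbit converges to a critical point in $\mathcal B$.

We finish with the argument of Lee et al. [15]. At each such critical point, $\Psi$ is a local diffeomorphism whose Jacobian has an eigenvalue at least $9/8$. By the center-stable manifold theorem, the point has a neighborhood such that the orbits staying in it start from a null set. Finitely many such neighborhoods cover the critical points in $\mathcal B$. By (15), preimages of null sets under $\Psi$ are null. The exceptional starting points thus lie in a countable union of null sets. □

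## E. PROOF OF PROPOSITION 4.1

Here $o(1)$ denotes a quantity that can be made uniformly small by decreasing $\tau$, $\mu_0$ and $1/\beta_0$. By Lemma B.4 and $|\varphi-|u||\le\mu$,
$$g_1(\mathbf z,\mu)=\mathbb Eg_1(\mathbf z,0)+o(1)\qquad\text{for }\|\mathbf z\|\le1.$$

Let $d_r(\mathbf z,\gamma\mathbf e_i)\le1/10$, which implies $\|\mathbf z\|\le1$. After a phase change, $\mathbf z=s\mathbf e_i+\mathbf h$ with $s\ge1/2$ and $h_i=0$. Setting $x_i$ to zero changes the expected cost by $o(1)$. Then, in each row, the $i$th entry $\omega d$ is independent of the pair $q=|\mathbf a^H\mathbf x|$, $Z=\mathbf a^H\mathbf h$.

Since $|d|\ge1/\sqrt2$, Taylor expansion and averaging over the phase of $d$ give
$$\mathbb E_d|s\omega d+Z|\le s\,\mathbb E|d|+\frac{\mathbb E|d|^{-1}}{4s}|Z|^2+O(|Z|^3)$$
for all $Z$. The quadratic term is absent in the real case.

By the central limit theorem, $\mathbb Eq=\mathbb E|G|+o(1)$. Also $\mathbb E[q|Z|^3]=O(\|\mathbf h\|^3)$. In the complex case, $\mathbb E|Z|^4\le2\|\mathbf h\|^4$, so $\mathbb E[q|Z|^2]\le\sqrt2\|\mathbf h\|^2$. Consequently,
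$$g_1(\mathbf z,\mu)\ge1-\gamma^2+(s-\gamma)^2+\|\mathbf h\|^2\Big(1-\frac{\mathbb E|d|^{-1}}{\sqrt2\,s}-O(\|\mathbf h\|)\Big)-o(1),$$
again without the fraction in the real case. In the complex case, $\gamma>0.855$ and $\mathbb E|d|^{-1}<1.116$, so the fraction is below $0.93$ at $s=\gamma$.

For a small fixed $\eta<1/10$, it follows that
$$g_1(\mathbf z,\mu)\ge1-\gamma^2+\eta^2/20-o(1)\qquad\text{whenever }d_r(\mathbf z,\gamma\mathbf e_i)=\eta.$$
On the other hand, $g_1(\gamma\mathbf e_i,\mu)=1-\gamma^2+o(1)$. Once the errors are small enough, the minimum over $\{d_r(\mathbf z,\gamma\mathbf e_i)\le\eta\}$ is attained in the interior. □

## F. REFERENCES

[1] S. Pinilla, J. Bacca, J.-Y. Tourneret, and H. Arguello, "A smoothing stochastic phase retrieval algorithm for solving random quadratic systems," in *Proc. IEEE Statistical Signal Processing Workshop*, 2018.

[2] J. Sun, Q. Qu, and J. Wright, "A geometric analysis of phase retrieval," *Found. Comput. Math.*, vol. 18, 2018.

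[3] J.-F. Cai, M. Huang, D. Li, and Y. Wang, "Solving phase retrieval with random initial guess is nearly as good as by spectral initialization," *Appl. Comput. Harmon. Anal.*, vol. 58, 2022.

[4] A. D. McRae, "Phase retrieval via overparametrized nonconvex optimization: nonsmooth amplitude loss landscapes," arXiv:2511.19045, 2025.

[5] J.-F. Cai, Z. Jin, T. Wu, and R. Xia, "Stable recovery and benign overparameterized landscapes for phase retrieval from coded diffraction patterns," arXiv:2609.30825, 2026.

[6] G. Huang and S. Li, "PhaseLift for coded diffraction patterns: optimal sampling rate," arXiv:2608.02450, 2026.

[7] M. Neykov, Z. Wang, and H. Liu, "Agnostic estimation for misspecified phase retrieval models," in *Proc. Advances in Neural Information Processing Systems*, 2016.

[8] L. Qi, D. Sun, and G. Zhou, "A new look at smoothing Newton methods for nonlinear complementarity problems and box constrained variational inequalities," *Math. Program.*, vol. 87, 2000.

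[9] H. Chang et al., "Advanced denoising for X-ray ptychography," *Optics Express*, vol. 27, 2019, arXiv:1811.02081.

[10] S. Liang, R. Sun, J. D. Lee, and R. Srikant, "Adding one neuron can eliminate all bad local minima," in *Proc. Advances in Neural Information Processing Systems*, 2018.

[11] C. F. Dunkl and K. S. Williams, "A simple norm inequality," *Amer. Math. Monthly*, vol. 71, 1964.

[12] C. McDiarmid, "Concentration," in *Probabilistic Methods for Algorithmic Discrete Mathematics*, Springer, 1998, Section 3.

[13] Z. Bai and J. W. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed., Springer, 2010, Chapter 5.

[14] P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM J. Optim.*, vol. 16, 2005.

[15] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, "First-order methods almost always avoid strict saddle points," *Math. Program.*, vol. 176, 2019.
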